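# THE EXACT MINIMAX RATE OF VARIANCE ESTIMATION IN NONPARAMETRIC REGRESSION WITH ARBITRARILY DISTRIBUTED MULTIVARIATE PREDICTORS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study estimation of a constant error variance when the predictors are drawn independently from an unknown and unrestricted distribution on $[0,1]^d$. The regression function lies in a Hölder ball of order $s\ge1$, and the errors have bounded conditional fourth moments. For $d>4s$ we prove that the minimax root mean squared error lies between two constant multiples of $n^{-2(s+1)/(d+4)}$. For $s>1$, the best earlier lower bound fell short of this by a factor $e^{-C\sqrt{\log n}}$, and the upper bound was known for design densities bounded away from zero and infinity. Our upper bound is attained by a difference-based estimator. Our lower bound holds even for normal errors independent of the predictors. It uses design densities that have no common upper or positive lower bound.

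*AMS subject classifications.* Primary 62G08; Secondary 62C20, 62G20.

*Keywords.* Variance estimation, multivariate regression, random design, minimax rate.

## 1. INTRODUCTION

Suppose that independent and identically distributed pairs $(X_i,Y_i)$ satisfy

$$Y_i=m(X_i)+\epsilon_i\qquad(1\le i\le n),\tag{1.1}$$

where $X_i$ is $d$-dimensional and, given $X_i$, the error $\epsilon_i$ has mean zero and a constant variance $\tau$. Both $m$ and the distribution of $X_i$ are unknown. We determine, up to constant factors, how accurately $\tau$ can be estimated when $m$ has Hölder smoothness $s\ge1$ and the predictors may have any distribution on the unit cube. All rates quoted in the text refer to root mean squared error.

The classical estimators average either squared residuals (Hall and Marron, 1990) or squared differences of responses (Rice, 1984; Hall *et al.*, 1990). Multivariate versions were studied by Spokoiny (2002) and Munk *et al.* (2005). On a regular grid the minimax rate is $n^{-1/2}+n^{-2s/d}$ (Wang *et al.*, 2008; Cai *et al.*, 2009).

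A random design contains pairs of points that are much closer than neighbours on a grid. Lee, Kim and Park (2006) averaged squared differences over such pairs. For a continuously differentiable $m$ and a continuous design density, under integrability conditions, their theorem gives the rate $n^{-1/2}+n^{-4/(d+4)}$. For $s\le1$, close pairs give $n^{-1/2}+n^{-4s/(d+4s)}$, and this is optimal (Robins *et al.*, 2008; Shen *et al.*, 2020; Aronow and Lopatto, 2026). Robins asked whether the same formula is attainable for $s>1$ and $d>4s$; see Richardson and Rotnitzky (2014).

The closest works to ours are two recent papers on that question. Both assume a design density bounded away from zero and infinity. Aronow and Lopatto (2026) and Dobriban *et al.* (2026) corrected each close-pair difference by a local polynomial and obtained the rate $n^{-2(s+1)/(d+4)}$. Aronow and Lopatto also proved the lower bound $n^{-2(s+1)/(d+4)}e^{-C\sqrt{\log n}}$, which answers Robins's question negatively. These bounds identify the exponent, but their ratio exceeds every power of $\log n$. That lower bound also uses error distributions that change with the predictor, so, as its authors point out, it does not cover errors independent of the predictors.

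We show that no gap remains when the design distribution is unrestricted. For $s\ge1$ and errors with bounded conditional fourth moments,

$$\inf_{\tilde\tau}\ \sup\ E(\tilde\tau-\tau)^2\ \asymp\ n^{-1}+n^{-4(s+1)/(d+4)}.\tag{1.2}$$

The new case is $s>1$, $d>4s$. The main contribution is the lower bound, which loses no logarithmic or other unbounded factor and holds for independent normal errors. We also extend the upper bound to all design distributions, including singular ones. The freedom of the design is used in our lower bound, and we do not determine the exact rate in the smaller model with fixed density bounds.

## 2. RESULTS

Fix $s\ge1$ and put $\ell=\lceil s\rceil-1$. For a function $g$ on $\mathbb R^d$, let $\|g\|_s$ be the sum of the supremum norms of its partial derivatives of order at most $\ell$ and the $(s-\ell)$-Hölder constants of those of order $\ell$. Given $L,M>0$, let $\mathcal P$ be the class of all laws in (1.1) with

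$$X\in[0,1]^d,\quad \|m\|_s\le L,\quad E(\epsilon|X)=0,\quad E(\epsilon^2|X)=\tau,\quad E(\epsilon^4|X)\le M.$$

Let $\mathcal P_0\subset\mathcal P$ be the subclass in which $\epsilon$ is normal and independent of $X$, and both $m$ and the density of $X$ are infinitely differentiable on $\mathbb R^d$. No uniform bound is imposed on that density or its derivatives. Every law in $\mathcal P_0$ satisfies the assumptions of Lee, Kim and Park (2006).

To define the estimator, let $\pi(x)\in\mathbb R^p$ be the vector of all monomials of degree at most $\ell$. For $n\ge2p+2$ put

$$K=\lfloor\{n/(2p+2)\}^{1/d}\rfloor,\qquad t=\min\big(1,\ n^{-(d-4s)/\{d(d+4)\}}\big).\tag{2.1}$$

Partition $[0,1]^d$ into $K^d$ equal cubes. Within each cube, divide the observations, in the order of their indices, into groups of size $p+2$, and discard any remainder. Label the members of a group $1,\dots,p+2$. *Accept* the group if $|X_1-X_2|\le t/K$ and the equation

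$$\pi(X_1)-\pi(X_2)=\sum_{i=1}^p w_i\,\pi(X_{i+2})\tag{2.2}$$

has a solution with Euclidean norm $|w|\le t$. For an accepted group take the solution of least norm and compute

$$W=\Big(Y_1-Y_2-\sum_{i=1}^pw_iY_{i+2}\Big)^2\Big/\,(2+|w|^2).$$

Let $N$ be the number of accepted groups. The estimator $\hat\tau$ is the average of their values of $W$, with $\hat\tau=0$ if $N=0$.

Corrected differences of this kind are due to Aronow and Lopatto (2026) and Dobriban *et al.* (2026). Our acceptance rule differs from theirs in that it does not require a well-conditioned interpolation matrix.

**THEOREM 1.** *Let $s\ge1$, $d\ge1$ and $n\ge 2p+2$. There is a constant $C=C(s,d,L,M)$ such that*

$$\sup_{\mathcal P}E(\hat\tau-\tau)^2\le C\big(n^{-1}+n^{-4(s+1)/(d+4)}\big).$$

**THEOREM 2.** *Let $s\ge1$ and $d\ge1$. There is a constant $c=c(s,d,L,M)>0$ such that, for all sufficiently large $n$, every estimator $\tilde\tau$ satisfies*

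$$\sup_{\mathcal P_0}E(\tilde\tau-\tau)^2\ge c\big(n^{-1}+n^{-4(s+1)/(d+4)}\big).$$

Thus (1.2) holds over every class between $\mathcal P_0$ and $\mathcal P$. At $s=1$ the rate is that of Lee, Kim and Park (2006). For $s>1$ and $d>4$ it is strictly faster.

The proof of Theorem 2 hides a change of $\tau$ by randomizing $m$, as in Wang *et al.* (2008) and Shen *et al.* (2020). From Aronow and Lopatto (2026) we take three ideas: randomizing the design density together with $m$, expanding interpolating functions into products of one-point factors, and interpolating at three points jointly. The use of complex interpolation in lower bounds for mixtures appears in Polyanskiy *et al.* (2017).

The step that gives the exact rate is Lemma 5. It treats a very close pair of predictors by a design that puts a small mass near the pair and the remaining mass on thin rays issuing from it. The loss from moment matching then depends on the ratio of the pair's distance to the critical distance, and not on $n$. These losses can be summed over all distances.

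## 3. PROOF OF THEOREM 1

**LEMMA 1.** *Let $U_1,\dots,U_{p+2}$ be independent with any common law $\mu$ on $[0,1]^d$, and let $0<t\le1$. With $K=1$, this group is accepted with probability at least $ct^d$, where $c>0$ depends only on $s$ and $d$.*

*Proof.* Let $H$ be the matrix with columns $\pi(U_3),\dots,\pi(U_{p+2})$, and let $H^+$ be its Moore–Penrose inverse. Define

$$w(u)=H^+\pi(u),\qquad A=\{u\in[0,1]^d:\ \pi(u)\in\operatorname{range}(H),\ |w(u)|\le\sqrt p\}.$$

Among any $p+1$ vectors in $\mathbb R^p$, one is a combination of the others with coefficients in $[-1,1]$: divide a linear relation by its coefficient of largest modulus. Exchangeability of $U_1,U_3,\dots,U_{p+2}$ therefore gives $E\mu(A)\ge1/(p+1)$.

Fix $H$. Classify the points $u\in A$ by comparing each $w_i(u)$ with the multiples of $t/\sqrt p$ in $[-\sqrt p,\sqrt p]$, and each coordinate of $u$ with the multiples of $t/\sqrt d$ in $[0,1]$. These are $O(1/t)$ polynomial inequalities of degree at most $\max(\ell,1)$.

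Warren (1968) proved that $k\ge d$ real polynomials of degree at most $D$ in $d$ variables take at most $(4eDk/d)^d$ sign vectors in $\{-1,1\}^k$. The bound also applies to patterns of the alternatives "$\ge0$" and "$<0$": choose one point for each pattern and add a sufficiently small positive constant to every polynomial. Hence $A$ is divided into at most $Ct^{-d}$ classes, whatever $H$ is.

If $U_1$ and $U_2$ fall in the same class, then $|U_1-U_2|\le t$, and $w(U_1)-w(U_2)$ solves (2.2) with norm at most $t$. By the Cauchy–Schwarz inequality this has conditional probability at least $t^d\mu(A)^2/C$. Jensen's inequality completes the proof. ∎

Given the cube to which each observation belongs, the groups are independent, and each is a random sample from the design law conditioned on its cube. There are at least $\{n-(p+1)K^d\}/(p+2)\ge n/(2p+4)$ groups. The solutions of (2.2) are unchanged when a cube is rescaled to $[0,1]^d$. By Lemma 1, $N$ is stochastically at least a binomial variable with mean at least $cnt^d$. Therefore

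$$E(N+1)^{-1}\le C/(nt^d).\tag{3.1}$$

On each cube, $m$ differs from its Taylor polynomial of degree $\ell$ by a function bounded by $CK^{-s}$ and having Lipschitz constant at most $CK^{1-s}$. By (2.2), an accepted group satisfies

$$\Big|m(X_1)-m(X_2)-\sum_iw_im(X_{i+2})\Big|\le CK^{-s}t.$$

Given all the predictors, the variables $W$ are thus independent, with means in $[\tau,\tau+CK^{-2s}t^2]$ and bounded second moments. Since $\tau^2\le M$, we obtain, including when $N=0$,

$$E\{(\hat\tau-\tau)^2|X_1,\dots,X_n\}\le CK^{-4s}t^4+C(N+1)^{-1}.$$

Theorem 1 follows from (2.1) and (3.1). ∎

## 4. PROOF OF THEOREM 2

If $d\le4s$, it suffices to compare two normal error laws whose variances differ by $cn^{-1/2}$, with $m=0$ and a fixed design density. Assume from now on that $d>4s$. By rescaling the responses we may take $M=12$, so that all normal errors with $\tau\le2$ are allowed.

Let $t$ be as in (2.1), let $\kappa\in(0,1]$ be a constant to be chosen last, and put

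$$\delta=\kappa n^{-s/d},\qquad \Delta=\delta^2t^2=\kappa^2n^{-2(s+1)/(d+4)}.$$

Then

$$\Delta^2t^d=\kappa^4/n.\tag{4.1}$$

Throughout, $n$ is sufficiently large. Constants $C$ may depend on $s$ and $d$, but not on $n$, $\kappa$ or the number $j$ of points.

### 4.1. A local experiment and a seminorm

Let $\Omega$ be the ball of radius $1/2$ about the origin. A *state* is a pair $(f,m)$, where $f\ge0$ is a bounded measurable function on $\Omega$ and $m\in C^\infty(\mathbb R^d)$ satisfies $\|m\|_s\le\delta$. Write $|f|=\int f$, and let $\varphi_\tau$ be the $N(0,\tau)$ density.

In the local experiment we observe a Poisson process of intensity $f$, in random order, with a normal response at each point. The density of the data on $\bigcup_{j\ge0}(\Omega\times\mathbb R)^j$ is

$$P_{f,m}=\frac{e^{-|f|}}{j!}\prod_{i=1}^jf(x_i)\varphi_\tau\{y_i-m(x_i)\}.$$

Here $\tau$ ranges over $[1,1+\Delta]$, and a dot denotes differentiation in $\tau$.

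A *path* is a finite sum $Q=\sum_iq_i(\tau)P_{f_i,m_i}$ over states, with nonnegative, continuously differentiable weights $q_i$. For a function $S$ of $\tau$ and the data, define

$$J(S)=\inf_Q\sup_\tau\Big\{\int\frac{(S-\dot Q)^2}{Q}+t^d\int Q\Big\},$$

where $0/0=0$ and $a/0=\infty$ for $a>0$. This measures how well $S$ can be imitated by the derivative of a positive mixture. The functional $J$ is positively homogeneous. It is subadditive because $(a+b)^2/(u+v)\le a^2/u+b^2/v$.

We shall work with functions $S$ that may also depend on $m$. Put

$$\|S\|_*=\sup_m\sup_aJ(aS),$$

where $m$ ranges over the regression functions allowed in a state, and $a$ over the continuous functions of $\tau$ with $|a|\le1$. This is a seminorm on the space where it is finite. We write $P_f$ for $P_{f,m}$ regarded as a function of $m$. Our aim is to prove, for the constant intensity $f=1$, that

$$\|\dot P_1\|_*\le Ct^d.\tag{4.2}$$

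For a bounded function $h$ on $\Omega^j$ and $1\le a,b\le j$, let $[h]_{ab}$ be the average, over all permutations of the $j$ observations, of

$$h(x_1,\dots,x_j)\,\partial_{y_a}\partial_{y_b}\prod_{i=1}^j\varphi_\tau\{y_i-m(x_i)\}.$$

It is set to zero on samples of other sizes. Write

$$[h]=[h]_{11},\qquad B_{g,g'}(h)=\sum_{a,b=1}^j[g(x_a)g'(x_b)h]_{ab}.$$

Let $T_{f,g}$ be the second derivative of $P_{f,m+zg}$ in $z$ at $z=0$. Since $\dot\varphi_\tau=\varphi_\tau''/2$,

$$\dot P_f=\frac{e^{-|f|}}2\sum_{j\ge1}\frac{[f^{\otimes j}]}{(j-1)!},\qquad T_{f,g}=e^{-|f|}\sum_{j\ge1}\frac{B_{g,g}(f^{\otimes j})}{j!}.\tag{4.3}$$

**LEMMA 2.** *The series in (4.3) converge in $\|\cdot\|_*$. For bounded $h$ on $\Omega^j$ and smooth $g$ with $\|g\|_s<\infty$,*

$$\|[h]_{ab}\|_*\le C^j\int|h|,\tag{4.4}$$

$$\|T_{f,g}\|_*\le Ct^2\|g\|_s^2\big(\|\dot P_f\|_*+e^{C|f|}t^d\big).\tag{4.5}$$

*Proof.* Let $(f,m')$ be any state and put $\beta^2=\sup_\tau\int S^2/P_{f,m'}$. Take $Q=\beta P_{f,m'}$ in the definition of $J$. Since $\int\dot P_{f,m'}^2/P_{f,m'}=|f|/(2\tau^2)$, we get

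$$J(aS)\le(3+|f|)\sup_\tau\Big(\int S^2/P_{f,m'}\Big)^{1/2}.\tag{4.6}$$

With $m'=m$, this proves convergence of the two series.

For (4.4), first let $h=f_1\otimes\dots\otimes f_j$ be a product of probability densities, and put $f=\sum f_i$. On samples of size $j$,

$$|[h]_{ab}|\le e^jP_f\Big(1+\sum_i\{y_i-m(x_i)\}^2\Big),$$

so (4.6) gives the bound $C^j$. Hence (4.4) holds for linear combinations of indicators of disjoint product sets. For fixed $j$, (4.6) with $f=1$ shows that $\|[h]_{ab}\|_*$ is continuous in $h\in L^2$. Approximation now proves (4.4).

Next, given $a$, let $A(\tau)=\Delta+\int_1^\tau a$, so that $0\le A\le2\Delta$. Then $AP_{f,m}$ is a path, and

$$aP_{f,m}=\partial_\tau(AP_{f,m})-A\dot P_{f,m}.$$

It follows that

$$\|P_f\|_*\le2\Delta\big(t^d+\|\dot P_f\|_*\big).\tag{4.7}$$

To prove (4.5), we may assume $\|g\|_s=1$. Choose an integer $D\ge2$, depending only on $s$ and $d$, with $\delta^{D-1}\le t^{d+2}$. Fix $m$ and put $F(u,v)=P_{f,um+v\delta g}$, so that $\partial_v^2F(1,0)=\delta^2T_{f,g}$.

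On polynomials of degree at most $D$, evaluation of $\partial_v^2$ at $(1,0)$ is a fixed linear combination of evaluations at finitely many points with $|u|+|v|\le1$. At those points $(f,um+v\delta g)$ is a state, so (4.7) applies.

It remains to bound the error of this formula for $F$. On samples of size $j$, a derivative of $F$ of order $D+1$ is bounded by $C^j\delta^{D+1}F\,(1+\sum|y_i|)^{D+1}$, uniformly on $[-1,1]^2$. Gaussian integration and summation over $j$ bound its norm in $L^2(1/P_{f,0})$ by $Ce^{C|f|}\delta^{D+1}$. Taylor's formula and (4.6) therefore give

$$\delta^2\|T_{f,g}\|_*\le C\Delta\big(t^d+\|\dot P_f\|_*\big)+Ce^{C|f|}\delta^{D+1}.$$

Dividing by $\delta^2$ proves (4.5). ∎

### 4.2. Fixing the number of observations

Let $\mathcal F$ be a family of bounded nonnegative functions on $\Omega$ with integrals at most one. Say that $\mathcal F$ has *level* $V$ if

$$\|[f_1\otimes\dots\otimes f_j]\|_*\le C^jV\qquad(j\ge1,\ f_1,\dots,f_j\in\mathcal F).\tag{4.8}$$

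By (4.4), every such family has level one. The next lemma will be used to lower the level. Each use may increase $C$, but the number of successive uses will depend only on $s$ and $d$.

**LEMMA 3.** *Fix $\theta\in(0,1)$. Let $\mathcal F$ have level $V\in[t^d,1]$, and let $0<u\le1$. Suppose that $g,g'$ are smooth, that $\|g\|_s,\|g'\|_s\le u/t$, and that $|g|,|g'|\le1$ wherever a member of $\mathcal F$ is positive. Then, for $f_1,\dots,f_j\in\mathcal F$,*

$$\|B_{g,g'}(f_1\otimes\dots\otimes f_j)\|_*\le C^j(u^2V)^{1-\theta},$$

*where $C$ depends also on $\theta$ and on the constant in (4.8).*

*Proof.* The form $B_{g,g'}$ is symmetric and bilinear in $g,g'$, so it suffices to treat $g=g'$. Let $f$ be a convex combination of members of $\mathcal F$. Let $\Lambda$ be a real linear functional with $|\Lambda(S)|\le\|S\|_*$, and define

$$F(z)=\sum_{k\ge1}\frac{z^k}{k!}\Lambda\{B_{g,g}(f^{\otimes k})\}.$$

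By (4.4), $F$ is entire and $|F(z)|\le e^{C|z|}$. For real $z\ge0$ we have $F(z)=e^{z|f|}\Lambda(T_{zf,g})$. Thus (4.3), (4.5) and (4.8) give $|F(z)|\le Cu^2Ve^{Cz}$ for $z\ge0$.

We use the two-constants theorem (Ransford, 1995, Section 4.3). It states that an analytic function bounded by $M_1$ on a part of the boundary of harmonic measure $\omega$, and by $M_2$ on the rest, has modulus at most $M_1^\omega M_2^{1-\omega}$.

Apply it to the disc $|z|<Rj$ slit along the nonnegative axis. The square root maps this domain to a half-disc. Hence, seen from a point with $|z|\le j$, the outer circle has harmonic measure $O(R^{-1/2})$. Choose $R=R(\theta)$ so that this is at most $\theta$. Then

$$|F(z)|\le C^j(u^2V)^{1-\theta}\qquad(|z|\le j).$$

Since $j!/j^j\le1$, Cauchy's estimate gives the same bound for $|F^{(j)}(0)|$. By the Hahn–Banach theorem it also bounds $\|B_{g,g}(f^{\otimes j})\|_*$.

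Finally, $B_{g,g}(f_1\otimes\dots\otimes f_j)$ is symmetric and multilinear in the $f_i$. By polarization it equals

$$\frac1{j!}\sum_{\emptyset\ne I\subset\{1,\dots,j\}}(-1)^{j-|I|}|I|^j\,B_{g,g}(f_I^{\otimes j}),\qquad f_I=\frac1{|I|}\sum_{i\in I}f_i.$$

The absolute coefficients sum to at most $(2e)^j$. ∎

Introduce the scales

$$\nu=\frac1{12sd},\qquad t_1=t^{1-\nu},\qquad r_1=t^{1/(2s)},\qquad r=t^{\nu/(2s)}.$$

They satisfy $t\ll t_1\ll r_1\ll r\ll1$ and $t_1r^{-s}\to0$. Fix a smooth function $\chi$ with $0\le\chi\le1$, equal to one for $|x|\le1/8$ and to zero for $|x|\ge1/4$.

**LEMMA 4.** *If $h$ is bounded and vanishes unless $|x_i-x_1|\ge r_1$ for every $i>1$, then $\|[h]\|_*\le C^jt^{1/2}\int|h|$.*

*Proof.* By (4.4) and approximation, we may assume that $h=f_1\otimes\dots\otimes f_j$, where the $f_i$ are uniform densities on sets of diameter at most $r_1/10$, the first at distance at least $r_1/2$ from the others. Take $x_0$ in the first set and put $g(x)=\chi\{(x-x_0)/r_1\}$. Then $B_{g,g}(h)=[h]$ and $t\|g\|_s\le Ct^{1/2}$. Apply Lemma 3 with $V=1$ and $\theta=1/2$. ∎

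### 4.3. A close pair

**LEMMA 5.** *Let $x_0\in\Omega$, $q\ge0$ and $r\le\rho_1\le\dots\le\rho_q\le1$. Let $\Theta_1,\dots,\Theta_q$ be subsets of the unit sphere with positive surface measure and diameter at most $t^{d+2}$. Put*

$$\Sigma_i=\{x_0+\lambda\omega:\ \rho_i/4\le\lambda\le4\rho_i,\ \omega\in\Theta_i\}.$$

*Let $v_1,\dots,v_{q+2}$ be functions on $\Omega$ with $|v_i|\le1$. Suppose that $v_1,v_2$ vanish outside the ball of radius $3t_1$ about $x_0$, and that $v_{i+2}$ vanishes outside $\Sigma_i$. Then*

$$\|[v_1\otimes\dots\otimes v_{q+2}]\|_*\le C^{q+2}\,t^dt_1^d\prod_{i=1}^q\operatorname{vol}(\Sigma_i)\,\rho_i^{-2(s-1)}.$$

*Proof.* We first construct coordinates near $x_0$ that almost vanish on every $\Sigma_i$. Choose $\omega_i\in\Theta_i$, and an orthonormal basis $e_1,\dots,e_d$ with $e_k\perp\omega_i$ whenever $i<k$ and $i\le q$. Set $\rho_k=1$ for $k>q$, and define

$$z_0(x)=\chi\Big(\frac{x-x_0}r\Big),\qquad z_k(x)=\rho_k^{s-1}\,e_k\cdot(x-x_0)\,\chi\Big(\frac{x-x_0}{\rho_k}\Big)\quad(1\le k\le d).$$

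Then $\|z_0\|_s\le Cr^{-s}$, and $\|z_k\|_s\le C$ for $k\ge1$. On $\Sigma_i$ we have

$$z_0=0,\qquad|z_k|\le4t^{d+2}\quad(k\ge1).\tag{4.9}$$

The second bound follows from the cutoff if $i\ge k$, and from orthogonality if $i<k$.

On the ball $|x-x_0|\le r/8$, we have $z_0=1$, and $(z_1,\dots,z_d)$ agrees with an invertible affine map $Z$. Put $U=Z^{-1}([-3t_1,3t_1]^d)$. This set lies in that ball, because $t_1r^{-s}\to0$. It contains the ball of radius $3t_1$ about $x_0$, and

$$\operatorname{vol}(U)\le Ct_1^d\prod_{i=1}^q\rho_i^{-(s-1)}.\tag{4.10}$$

A *cell of size $b$* is the inverse image under $Z$ of a dyadic subcube of $[-3t_1,3t_1]^d$ with side $b$. We use only sizes $b\ge t$. Two cells of size $b$ are *near* if the centres of their cubes are within $3b$ in the maximum norm. They *touch* if the centres are within $b$. For a set $A$ write $\sigma_A=1_A/\operatorname{vol}(A)$. Call a function $f$ on $\Omega$ a *ray function* if $0\le f\le\sigma_{\Sigma_i}$ for some $i$.

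We prove the following statement by induction on $k=0,\dots,d$.

**(H$_k$)** If $A,A'$ are near cells of size $b$, if $0\le f_1\le\sigma_A$ and $0\le f_2\le\sigma_{A'}$, and if $f_3,\dots,f_j$ are any ray functions, then

$$\|[f_1\otimes\dots\otimes f_j]\|_*\le C^j(t/b)^k.$$

Here $j\ge2$ is arbitrary, and several ray functions may belong to the same $\Sigma_i$. Statement (H$_0$) follows from (4.4). Assume (H$_k$) for some $k<d$.

*Step 1: near cells that do not touch.* Let $A,A'$ be such cells and put $u=t/b$. Then $t^\nu/6\le u\le1$, and hence

$$t^{1/(4s)}\le Cu^{3d}.\tag{4.11}$$

Let $\mathcal F$ consist of the ray functions and the *cell functions*, by which we mean the nonnegative functions bounded by $u^d\sigma_A$ or by $u^d\sigma_{A'}$. We claim that $\mathcal F$ has level $u^{2d+k}$. There are four cases for a product in (4.8).

- If at least three factors are cell functions, (4.4) gives $C^ju^{3d}$.
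- If the first factor and exactly one other are cell functions, (H$_k$) gives $C^ju^{2d+k}$.
- If the first factor is the only cell function, the other points are at distance at least $r/8\ge r_1$ from $x_1$. Lemma 4 gives $C^jt^{1/2}$.
- If the first factor is a ray function, it gives mass at most $Cr_1/r$ to every ball of radius $r_1$. Use (4.4) where some other point is within $r_1$ of $x_1$, and Lemma 4 elsewhere. This gives $C^j(r_1/r+t^{1/2})\le C^jt^{1/(4s)}$.

By (4.11) the claim follows, and $u^{2d+k}\ge t^d$.

Choose a coordinate $l$ in which the centres of $Z(A)$ and $Z(A')$ differ by at least $2b$. Let $c_l$ be that coordinate of the first centre, and put

$$g_0=z_0,\qquad g_1=(z_l-c_lz_0)/b.$$

Since $|c_l|\le3t_1$, $b\le 6t_1$ and $t_1r^{-s}\le1$, both functions have Hölder norm at most $C/b=Cu/t$. Both are bounded by $4$ wherever a member of $\mathcal F$ is positive.

Divide them by a constant and apply Lemma 3 with $\theta=1/(6d+4)$. The resulting bound is $C^ju^{(2d+k+2)(1-\theta)}\le C^ju^{2d+k+3/2}$. After removing the two factors $u^d$, we obtain

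$$\|B_{g,g'}(h)\|_*\le C^ju^{k+3/2},\qquad g,g'\in\{g_0,g_1\},\tag{4.12}$$

for every product $h=f_1\otimes\dots\otimes f_j$ of the form in (H$_k$).

For $x=(x_1,\dots,x_j)$ with $h(x)\ne0$, define

$$G(\xi;x)=\frac{g_1(\xi)-g_1(x_2)g_0(\xi)}{g_1(x_1)-g_1(x_2)}.$$

Here $|g_1(x_1)|\le1/2$ and $3/2\le|g_1(x_2)|\le7/2$. We have $G(x_1;x)=1$ and $G(x_2;x)=0$, while (4.9) gives $|G(x_i;x)|\le4t^{d+1}$ for $i\ge3$. By (4.4), $[h]$ differs from

$$\sum_{a,a'}[G(x_a;x)G(x_{a'};x)h]_{aa'}$$

by at most $C^jt^{d+1}$ in seminorm.

Expand the denominator of $G$ as a geometric series in $g_1(x_1)/g_1(x_2)$. This writes $G(\xi;x)G(\xi';x)$ as a combination of terms $g(\xi)g'(\xi')v(x_1)v'(x_2)$, where $g,g'\in\{g_0,g_1\}$ and $|v|,|v'|\le1$, with absolute coefficients summing to at most $C$. The series may be used term by term, by (4.4). Split $v,v'$ into positive and negative parts and apply (4.12). Since $t^{d+1}\le u^{k+3/2}$, we get

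$$\|[h]\|_*\le C^j(t/b)^{k+3/2}.\tag{4.13}$$

*Step 2: cells that touch.* Divide both cells into their dyadic children. Every resulting pair is near. Keep the pairs that do not touch, and subdivide the others again, as long as the size remains at least $t$.

The pairs kept at size $b'$ have total mass at most $C(b'/b)^d$ under $\sigma_A\otimes\sigma_{A'}$. The part left at the end has mass at most $C(t/b)^d$. Apply (4.13) to the former and (4.4) to the latter. Since $k+1\le d$,

$$\begin{aligned}\|[h]\|_*&\le C^j\Big\{\sum_{b'}(b'/b)^d(t/b')^{k+3/2}+(t/b)^d\Big\}\\&\le C^j(t/b)^{k+1}\Big\{\sum_{b'}(t/b')^{1/2}+1\Big\}.\end{aligned}$$

The last sum is over dyadic sizes $b'\ge t$, so it is bounded. Together with (4.13), this proves (H$_{k+1}$).

Finally, apply (H$_d$) with $A=A'=U$ to the positive and negative parts of the $v_i$. The bound obtained is $C^{q+2}(t/t_1)^d\operatorname{vol}(U)^2\prod_i\operatorname{vol}(\Sigma_i)$. The lemma follows from (4.10). ∎

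### 4.4. General configurations

**LEMMA 6.** *The family $\mathcal F_0$ of all measurable $f:\Omega\to[0,1]$ has level $t^d$.*

*Proof.* We find $\eta=\eta(s,d)\in(0,1)$ with the following property: if $\mathcal F_0$ has level $V\in[t^d,1]$, then it has level $\max(t^d,t^{\eta/2}V)$. Starting from $V=1$, the lemma follows after $\lceil2d/\eta\rceil$ steps. Assume level $V$, and fix $F=f_1\otimes\dots\otimes f_j$ with $f_i\in\mathcal F_0$.

*Step 1: product expansions.* For a function $G(\xi;x)$ on $\Omega\times\Omega^j$, let $|G|_\otimes$ be the infimum of $\sum_k|c_k|$ over expansions

$$G(\xi;x)=\sum_kc_k\,g_k(\xi)\prod_{i=1}^jv_{ki}(x_i),\qquad g_k\in C^\infty,\quad\|g_k\|_s\le1,\quad|v_{ki}|\le1.$$

For a function $h(x)$, define $|h|_\otimes$ in the same way without the $g_k$. These norms are submultiplicative up to a constant.

Suppose that $G(x_1;x)=1$ and $G(x_i;x)=0$ for all $i>1$, whenever $h(x)\ne0$. Then $[hF]=\sum_{a,b}[G(x_a;x)G(x_b;x)hF]_{ab}$. Expand $h$ and $G$, and split the one-point factors into positive and negative parts. Lemma 3, with $u=t$ and $\theta=\eta/(d+2)$, gives

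$$\|[hF]\|_*\le C^jt^{2-\eta}V\,|h|_\otimes|G|_\otimes^2.\tag{4.14}$$

We shall use two bounds on these norms. If $H$ is smooth and supported in a fixed ball of $\mathbb R^{2d}$, and $0<\alpha,\beta\le1$, then

$$\Big|H\Big(\frac{x_2-x_1}\alpha,\frac{x_3-x_1}\beta\Big)\Big|_\otimes\le C\|H\|_{C^{2d+1}},\qquad\Big|\chi\Big(\frac{\xi-x_1}r\Big)\Big|_\otimes\le Cr^{-s}.\tag{4.15}$$

To see this, expand in Fourier series on a sufficiently large fixed torus. Each exponential factors into functions of single points, which we split into real and imaginary parts. In the first case the coefficient with index $(k,k')\in\mathbb Z^{2d}$ is at most

$$C\|H\|_{C^{2d+1}}\,\alpha^d\beta^d(1+\alpha|k|+\beta|k'|)^{-2d-1},$$

and the sum of these is bounded as claimed. In the second case use the rapid decay of the Fourier transform of $\chi$, and the bound $C(1+|k|)^s$ on the Hölder norm of an exponential. The first bound holds in the same way for a function of a single difference.

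*Step 2: decomposition by distances.* Let $\phi_0$ be smooth and radially nonincreasing, equal to one for $|x|\le1$ and to zero for $|x|\ge2$. Put $\phi(x)=\phi_0(x)-\phi_0(2x)$. For $\rho=(\rho_2,\dots,\rho_j)$ with entries in $\{1,1/2,1/4,\dots\}$, let

$$\Phi_\rho(x)=\prod_{i=2}^j\phi\Big(\frac{x_i-x_1}{\rho_i}\Big),\qquad\Pi=\prod_{i=2}^j\rho_i.$$

Then $\sum_\rho\Phi_\rho=1$ almost everywhere, $|\Phi_\rho|_\otimes\le C^j$ and $\int\Phi_\rho\le C^j\Pi^d$. Also $\sum_\rho\Pi^a\le C_a^j$ for every $a>0$. Let $\alpha\le\beta$ be the two smallest entries of $\rho$, with missing entries taken to be one.

First consider the terms with $\alpha<t_1$ and $\beta\ge r$. At the cost of a factor $j$, suppose that $\alpha=\rho_2$. Fix $\rho_3,\dots,\rho_j$ and sum over $\rho_2<t_1$. The sum telescopes to a function $h$ with $|h|_\otimes\le C^j$, which vanishes unless $|x_2-x_1|\le2t_1$.

Partition the range of $x_1$ into $O(t_1^{-d})$ sets of diameter at most $t_1$, and choose a point $x_0$ in each. On the corresponding part of the support of $h$, the points $x_1,x_2$ are within $3t_1$ of $x_0$, and $\rho_i/4\le|x_i-x_0|\le4\rho_i$ for $i\ge3$. Partition each of these shells into sets $\Sigma$ of the kind in Lemma 5. Expand $h$, apply that lemma and sum over the partitions. This gives

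$$\|[hF]\|_*\le C^jt^d\prod_{i\ge3}\rho_i^{\,d-2(s-1)}.$$

Since $d>2(s-1)$, all these terms together contribute at most $C^jt^d$.

Among the other terms, those with $\Pi<t^{1+\eta}$ contribute, by (4.4), at most

$$C^j\sum_{\Pi<t^{1+\eta}}\Pi^d\le C^jt^d\sum_\rho\Pi^{d\eta/(1+\eta)}\le C^jt^d.$$

The terms that now remain have $\Pi\ge t^{1+\eta}\ge t^2$. Their number is at most $\sum_\rho(\Pi/t^2)^{\eta/4}\le C^jt^{-\eta/2}$. It therefore suffices to prove, for each of them, that

$$\|[\Phi_\rho F]\|_*\le C^jt^\eta V.\tag{4.16}$$

*Step 3: the remaining terms.* For $j=1$, use (4.14) with $G=1$. For $j\ge2$ define

$$L_i(\xi;x)=1-\frac{(\xi-x_1)\cdot(x_i-x_1)}{|x_i-x_1|^2}.$$

This equals one at $\xi=x_1$ and zero at $\xi=x_i$. Multiply it by a smooth annular cutoff in $(x_i-x_1)/\rho_i$ that equals one on the support of $\phi$, and keep the same name. By (4.15), $|L_i|_\otimes\le C/\rho_i$. Relabel so that $\alpha=\rho_2$ and, if $j\ge3$, $\beta=\rho_3$. There are three cases.

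(a) Suppose that $\beta\ge r$, so that $\alpha\ge t_1$. Take $G=\chi\{(\xi-x_1)/r\}L_2$. Then $|G|_\otimes\le Cr^{-s}/t_1=Ct^{-1+\nu/2}$. Thus (4.14) gives (4.16), provided $\eta\le\nu/2$.

(b) Suppose that $\beta<r$ and $\Pi\ge t^{1-\eta}$. Take $G=\prod_{i\ge2}L_i$. Then $|G|_\otimes\le C^jt^{-1+\eta}$, and (4.16) follows.

(c) Suppose that $\beta<r$ and $t^{1+\eta}\le\Pi<t^{1-\eta}$. Put

$$a=\frac{x_2-x_1}\alpha,\quad b=\frac{x_3-x_1}\beta,\quad\Gamma=|a|^2|b|^2-(a\cdot b)^2,\quad\zeta=t^{(d+1)\eta}.$$

Using a smooth cutoff in $\Gamma/\zeta$, write $\Phi_\rho=h'+h$, where $h'$ is supported on $\Gamma\le2\zeta$ and $h$ on $\Gamma\ge\zeta$.

On the support of $h'$, the sine of the angle between $a$ and $b$ is $O(\zeta^{1/2})$. Since $d\ge3$, we have $\int|h'|\le C^j\Pi^d\zeta\le C^jt^{d+\eta}$. So (4.4) bounds this part as required.

On the support of $h$, one affine function can be made to vanish at both $x_2$ and $x_3$:

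$$L_{23}(\xi;x)=1-(\xi-x_1)\cdot\Big\{\frac{|b|^2a-(a\cdot b)b}{\alpha\Gamma}+\frac{|a|^2b-(a\cdot b)a}{\beta\Gamma}\Big\}.$$

Multiply it by annular cutoffs in $a$ and $b$, and by a cutoff vanishing for $\Gamma\le\zeta/2$, all equal to one on the support of $h$. By (4.15),

$$|L_{23}|_\otimes\le C\zeta^{-2d-2}/\alpha,\qquad|h|_\otimes\le C^j\zeta^{-2d-1}.$$

For $G=L_{23}\prod_{i\ge4}L_i$ we thus have

$$|h|_\otimes|G|_\otimes^2\le C^j\zeta^{-6d-5}(\beta/\Pi)^2\le C^j\,t^{-2+\nu/s-\{2+(6d+5)(d+1)\}\eta}.$$

Choose $\eta$ so that $\{4+(6d+5)(d+1)\}\eta\le\nu/s$, which also meets the requirement in (a). The last bound is then at most $C^jt^{-2+2\eta}$, and (4.14) gives (4.16). ∎

Lemma 6 and the first series in (4.3) prove (4.2).

### 4.5. Completion of the proof

By (4.2), $J(-\dot P_{1,0})\le Ct^d$. Take a path $Q$ that attains twice this bound, and put $\bar Q=P_{1,0}+Q$. For all $\tau\in[1,1+\Delta]$,

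$$\int(\partial_\tau\bar Q)^2/\bar Q\le Ct^d,\qquad1\le\int\bar Q\le C.$$

Integrating the derivative of $\bar Q^{1/2}$ and using (4.1), we obtain

$$\int\big(\bar Q_{1+\Delta}^{1/2}-\bar Q_1^{1/2}\big)^2\le C\Delta^2t^d=C\kappa^4/n.$$

Normalize both measures to have mass one. This does not increase the distance, since it projects their square roots onto the unit ball of $L^2$.

We now have two finitely supported priors on states, one for $\tau=1$ and one for $\tau=1+\Delta$. The squared Hellinger distance between their mixtures is at most $C\kappa^4/n$. Each prior gives the state $(1,0)$ probability at least $c_0>0$, where $c_0$ does not depend on $n$ or $\kappa$.

Let $A\ge1$ be a constant, and divide $[0,1]^d$ into $K_1^d$ equal cubes, where $K_1=\lceil(An)^{1/d}\rceil$. Identify each cube with $[-1,1]^d$, and draw independent states for the cubes from the chosen prior. Multiply each local regression function by a fixed smooth cutoff that equals one on $\Omega$ and has compact support in $(-1,1)^d$. The pieces form a smooth function $m$ with

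$$\|m\|_s\le CK_1^s\delta\le CA^{s/d}\kappa.$$

Observe the local experiments in all the cubes. The squared Hellinger distance between the two resulting mixtures is at most $CA\kappa^4$.

The cubes are independent, and each contains an observation with probability at least $c_0(1-e^{-\operatorname{vol}(\Omega)})$. Choose $A$ so large that, under both priors, there are at least $n$ observations with probability tending to one. Then choose $\kappa$ so small that $\|m\|_s\le L$ and the total variation distance between the two mixtures is at most $1/2$.

Suppose that an estimator $\tilde\tau$ has mean squared error at most $\Delta^2/100$ throughout $\mathcal P_0$. Then

$$P(|\tilde\tau-\tau|\ge\Delta/2)\le1/25\tag{4.17}$$

on $\mathcal P_0$. Smooth densities supported in the cube are dense in $L^1$ among all densities on the cube. So (4.17) remains true for every design density, with the same regression functions and errors.

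Given the states and a total count of at least $n$, choose $n$ of the observations at random, in random order. They form an independent sample from (1.1), with design density proportional to the combined intensity. Apply $\tilde\tau$ to them, and decide between the two priors according as $\tilde\tau$ exceeds $1+\Delta/2$ or not. By (4.17), the two error probabilities sum to at most $2/25+o(1)$. The total variation bound requires this sum to be at least $1/2$, a contradiction.

Hence, for large $n$, every estimator has maximal mean squared error over $\mathcal P_0$ at least

$$\Delta^2/100=(\kappa^4/100)\,n^{-4(s+1)/(d+4)}.$$

Since $n^{-1}\le n^{-4(s+1)/(d+4)}$ when $d>4s$, Theorem 2 follows. ∎

## REFERENCES

ARONOW, P. M. AND LOPATTO, P. (2026). "Nearly-minimax variance estimation under rough random design", arXiv:2607.13170.

CAI, T. T., LEVINE, M. AND WANG, L. (2009). "Variance function estimation in multivariate nonparametric regression with fixed design", *Journal of Multivariate Analysis*, **100**, 126–136.

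DOBRIBAN, E., MUKHERJEE, R., ROBINS, J. M. AND WANG, Z. (2026). "Improved variance estimation in homoskedastic nonparametric random-design regression via a two-scale approach", arXiv:2609.08783.

HALL, P., KAY, J. W. AND TITTERINGTON, D. M. (1990). "Asymptotically optimal difference-based estimation of variance in nonparametric regression", *Biometrika*, **77**, 521–528.

HALL, P. AND MARRON, J. S. (1990). "On variance estimation in nonparametric regression", *Biometrika*, **77**, 415–419.

LEE, Y. K., KIM, T. Y. AND PARK, B. U. (2006). "A simple variance estimator in nonparametric regression models with multivariate predictors", *Journal of the Korean Statistical Society*, **35**, 105–114.

MUNK, A., BISSANTZ, N., WAGNER, T. AND FREITAG, G. (2005). "On difference-based variance estimation in nonparametric regression when the covariate is high dimensional", *Journal of the Royal Statistical Society*, Ser. B, **67**, 19–41.

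POLYANSKIY, Y., SURESH, A. T. AND WU, Y. (2017). "Sample complexity of population recovery", *Proceedings of the Conference on Learning Theory*, PMLR **65**.

RANSFORD, T. (1995). *Potential Theory in the Complex Plane*, Cambridge University Press, Cambridge.

RICE, J. (1984). "Bandwidth choice for nonparametric regression", *The Annals of Statistics*, **12**, 1215–1230.

RICHARDSON, T. S. AND ROTNITZKY, A. (2014). "Causal etiology of the research of James M. Robins", *Statistical Science*, **29**, 459–484.

ROBINS, J., LI, L., TCHETGEN, E. AND VAN DER VAART, A. (2008). "Higher order influence functions and minimax estimation of nonlinear functionals", In *Probability and Statistics: Essays in Honor of David A. Freedman*, IMS Collections, **2**, 335–421.

SHEN, Y., GAO, C., WITTEN, D. AND HAN, F. (2020). "Optimal estimation of variance in nonparametric regression with random design", *The Annals of Statistics*, **48**, 3589–3618.

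SPOKOINY, V. (2002). "Variance estimation for high-dimensional regression models", *Journal of Multivariate Analysis*, **82**, 111–133.

WANG, L., BROWN, L. D., CAI, T. T. AND LEVINE, M. (2008). "Effect of mean on variance function estimation in nonparametric regression", *The Annals of Statistics*, **36**, 646–664.

WARREN, H. E. (1968). "Lower bounds for approximation by nonlinear manifolds", *Transactions of the American Mathematical Society*, **133**, 167–178.
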